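\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\real{\mathbb{R}}

\title{Performance of the gradient method for smooth convex minimization:
a proof by comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the tight bound $LR^2/(4Nh+2)$ of Drori and Teboulle for $N$ steps of
the gradient method with step size $h/L$, $0<h\leq 1$. To each point we attach one number, the
slope of the Huber function that agrees with the objective at that point. Two uses of a textbook
inequality, together with the triangle inequality, show that a gradient step does not increase
this slope, and that it reduces the distance to the minimizer by at least $h$ times the slope.
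The bound follows by maximizing a quadratic in one variable. No multipliers, weighted sums or
auxiliary sequences of points are needed. The same argument also gives the tight bound for
strongly convex functions over the same range of step sizes.
\medskip

\noindent{\bf Keywords:} Gradient Method, Worst-Case Performance, Tight Bounds, Huber Function,
Smooth Convex Minimization, Strong Convexity.
\end{abstract}

\section{Introduction}

The gradient method is the most basic scheme for large scale convex minimization, and its
analysis serves as a model for that of other first-order methods. Suppose that it is applied to a
convex function $f$ with $L$-Lipschitz gradient, with step size $h/L$, starting within distance
$R$ of a minimizer $x_\ast$. In the paper that introduced the Performance Estimation Problem
(PEP), Drori and Teboulle \cite{DT} proved that for $0<h\leq 1$
\begin{equation}\label{E:main}
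    f(x_N)-f(x_\ast)\leq \frac{LR^2}{4Nh+2},
\end{equation}
and that a Huber function attains this bound. Their proof exhibits a feasible point of a dual
semidefinite program. Its feasibility rests on closed forms for the leading minors of a matrix of
order $N+1$.

Several simpler proofs have since appeared. Teboulle and Vaisbourd \cite{TV} gave an elementary
one, which combines a sharpened descent inequality, the monotonicity of the gradient norms and a
recursion for the squared distance to $x_\ast$. As noted by Yoon et al.\ \cite{Yoon}, for $h=1$ it
amounts to the decrease of the potential
\begin{equation}\label{E:potential}
    i\,(f(x_i)-f(x_\ast))+\frac{i(i+1)}{2L}\|f'(x_i)\|^2+\frac{L}{2}\|x_i-x_\ast\|^2,
\end{equation}
from which \eqref{E:main} is extracted by a further estimate at $x_N$. Potential function proofs
are also given in \cite[Section~5.1]{Yoon} and by Berg Thomsen et al.\
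\cite[Appendix~B.3]{Berg}. Condat and Richt\'arik \cite{CR}, developing an observation that they
credit to Grimmer and Shen, take as potential the Moreau envelope of $f$, with a parameter that
shrinks along the run. Their one-step lemma introduces two proximal points, weights three
interpolation inequalities, and writes the remainder as a sum of squares. Some of these works
reach beyond the original theorem: \cite{CR} covers $h\leq 3/2$ as well as proximal and
stochastic steps, and Kim \cite{Kim}, with computer-verified calculations, obtains the exact rate
for all $0<h<2$.

This work concerns the original theorem, and its aim is a simpler proof. The arguments above add
up inequalities with suitably chosen weights. We instead compare $f$ directly with the functions
that attain the bound. The comparison is carried by a single scalar, which depends on the current
point but not on $N$, $h$ or the iteration counter. It requires two interpolation inequalities per
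step rather than the three used in \cite{TV,CR}, and the two are used separately, so there are no
weights to find and no identity to verify. Neither the monotonicity of the gradient norms nor any
proximal point enters.

Section~\ref{S:approach} describes the setting and the idea. Section~\ref{S:bound} proves
\eqref{E:main} and its tightness. Section~\ref{S:strong}, which is not needed for the main result,
applies the same lemma to strongly convex functions.

\paragraph{Notation.} We write $f'$ for the gradient of $f$, $\|\cdot\|$ for the Euclidean norm,
and $\nu$ for a fixed unit vector in $\real^d$. The class of differentiable functions on $\real^d$
with $L$-Lipschitz gradient is denoted by $C^{1,1}_L(\real^d)$.

\section{The Problem and the Comparison Approach}\label{S:approach}

\subsection{The Setting and a Basic Inequality}

The following assumptions are in force throughout:
\begin{itemize}
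\item $f\in C^{1,1}_L(\real^d)$ is convex, with $L>0$.
\item $f$ has a minimizer $x_\ast$, and the starting point satisfies $\|x_0-x_\ast\|\leq R$, with
$R>0$.
\end{itemize}
We study the following method, where $h>0$ is a constant.
\medskip

\noindent\fbox{\parbox{0.96\textwidth}{{\bf Algorithm GM}
\begin{enumerate}
\setcounter{enumi}{-1}
\item Input: the function $f$, the point $x_0$ and the number of steps $N$.
\item Set $x_{i+1}=x_i-\frac{h}{L}f'(x_i)$ for $i=0,\dots,N-1$.
\end{enumerate}}}
\medskip

Convexity and smoothness will be used only through the standard bounds
\begin{equation}\label{E:twosided}
    0\leq f(x)-f(y)-\langle f'(y),x-y\rangle\leq \frac{L}{2}\|x-y\|^2,\qquad x,y\in\real^d,
\end{equation}
and their textbook consequence, the interpolation inequality \cite[Theorem~2.1.5]{Nes}. All the
proofs mentioned above start from this inequality. We recall its derivation for completeness.

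\begin{proposition}\label{P:basic}
For all $x,y\in\real^d$,
\begin{equation}\label{E:basic}
    f(x)-f(y)\geq \langle f'(y),x-y\rangle+\frac{1}{2L}\|f'(x)-f'(y)\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{E:twosided}, every $z$ satisfies
\[
    f(y)+\langle f'(y),z-y\rangle\leq f(z)\leq f(x)+\langle f'(x),z-x\rangle+\frac L2\|z-x\|^2 .
\]
Take $z=x-\frac1L(f'(x)-f'(y))$ and rearrange.
\end{proof}

Replacing $f$ by $\frac1L(f(x_\ast+\cdot)-f(x_\ast))$ translates the iterates of GM and divides
the error by $L$. Except in the statements of the theorems, we therefore assume from now on that
\[
    L=1,\qquad x_\ast=0,\qquad f(0)=0 .
\]

\subsection{The Basic Idea}

The Huber function with slope $s\geq0$ is
\[
    \varphi_s(x)=\begin{cases}
        s\|x\|-\frac12s^2, & \|x\|\geq s,\\[2pt]
        \frac12\|x\|^2, & \|x\|<s.
    \end{cases}
\]
In the region $\|x\|\geq s$, a gradient step on $\varphi_s$ moves a distance $hs$ toward the
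origin. Given a general $f$ and a point $x$, we choose the slope $s\leq\|x\|$ for which
$\varphi_s(x)=f(x)$. We shall see that the step on $f$ does at least as well as the step on
$\varphi_s$: it gains at least $hs$ in distance, and the slope at the new point is at most $s$.

This slope is a sharpened form of the ratio $f(x)/\|x\|$, which bounds $\|f'(x)\|$ from below in
the classical analysis of GM \cite[Section~2.1.5]{Nes}. The choice of the Huber family is
suggested by the worst-case example of \cite{DT}.

\section{The Tight Bound for the Gradient Method}\label{S:bound}

\subsection{A One-Step Comparison}

Inequality \eqref{E:basic} for the pair $(0,x)$ reads
$f(x)\leq\langle f'(x),x\rangle-\frac12\|f'(x)\|^2$, that is,
\[
    \|x-f'(x)\|^2\leq\|x\|^2-2f(x).
\]
Since also $f\geq 0$, we may define the \emph{slope} at $x$ by
\[
    \sigma(x):=\|x\|-\sqrt{\|x\|^2-2f(x)}\ \in\ [0,\|x\|],
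\]
and we have
\begin{align}
    f(x)&=\sigma(x)\|x\|-\tfrac12\sigma(x)^2, \label{E:value}\\
    \|x-f'(x)\|&\leq\|x\|-\sigma(x). \label{E:ball}
\end{align}
By the triangle inequality, \eqref{E:ball} implies $\|f'(x)\|\geq\sigma(x)$.

\begin{lemma}\label{L:step}
Let $0<h\leq1$ and $y=x-hf'(x)$. Then
\[
    \|y\|\leq\|x\|-h\sigma(x)\qquad\text{and}\qquad\sigma(y)\leq\sigma(x).
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{E:ball}, since $y=(1-h)x+h(x-f'(x))$. For the second,
\eqref{E:basic} and $h\leq 1$ give
\begin{equation}\label{E:descent}
\begin{aligned}
    f(x)-f(y)&\geq h\langle f'(y),f'(x)\rangle+\tfrac h2\|f'(x)-f'(y)\|^2\\
    &=\tfrac h2\left(\|f'(x)\|^2+\|f'(y)\|^2\right)\\
    &\geq \|f'(y)\|\,\|x-y\|\ \geq\ \sigma(y)\,(\|x\|-\|y\|).
\end{aligned}
\end{equation}
By \eqref{E:value}, this says that
\[
    \sigma(x)\|x\|-\tfrac12\sigma(x)^2\ \geq\ \sigma(y)\|x\|-\tfrac12\sigma(y)^2 .
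\]
The function $s\mapsto s\|x\|-\frac12s^2$ is strictly increasing for $s\leq\|x\|$, and
$\sigma(y)\leq\|y\|\leq\|x\|$. Hence $\sigma(y)\leq\sigma(x)$.
\end{proof}

The first two lines of \eqref{E:descent} are the sharpened descent inequality of \cite{TV}.

\subsection{The Performance Estimate and Its Tightness}

We can now prove the main theorem of \cite{DT} (Theorem~3.1 in the arXiv version).

\begin{theorem}\label{T:upper}
If $0<h\leq1$, then the iterates of Algorithm GM satisfy
\[
    f(x_N)-f(x_\ast)\leq\frac{LR^2}{4Nh+2}.
\]
\end{theorem}
\begin{proof}
Let $s=\sigma(x_N)$. By Lemma~\ref{L:step}, $\sigma(x_i)\geq s$ for all $i\leq N$, so each step
reduces the norm by at least $hs$. Thus $\|x_N\|\leq R-Nhs$, and by \eqref{E:value},
\[
    f(x_N)=s\|x_N\|-\tfrac12s^2\leq Rs-\left(Nh+\tfrac12\right)s^2\leq\frac{R^2}{4Nh+2},
\]
the last expression being the maximum of the quadratic over $s\in\real$.
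\end{proof}

The proof applies unchanged in a Hilbert space, and to variable steps $h_i\in(0,1]$, with
$\sum_{i=0}^{N-1} h_i$ in place of $Nh$. The restriction $h\leq 1$ cannot be removed from
Lemma~\ref{L:step}, as $f=\frac12\|\cdot\|^2$ shows.

The maximizing slope, $s=R/(2Nh+1)$, identifies the worst case. The next result and its two
examples are from \cite[Theorem~3.2]{DT}. It shows that Theorem~\ref{T:upper} is tight.

\begin{theorem}\label{T:lower}
For all $L,R,h>0$ and $N,d\in\mathbb N$, there are $f$ and $x_0$ satisfying our assumptions for
which Algorithm GM gives
\[
    f(x_N)-f(x_\ast)=\frac{LR^2}{2}\max\left(\frac1{2Nh+1},(1-h)^{2N}\right).
\]
\end{theorem}
\begin{proof}
Let $x_0=R\nu$ and $s=R/(2Nh+1)$. The gradient of $\varphi_s$ is the projection onto the ball of
radius $s$ about the origin. It is monotone and $1$-Lipschitz, so $\varphi_s$ is a convex function
in $C^{1,1}_1(\real^d)$. Since $R-Nhs=(Nh+1)s\geq s$, the iterates on $\varphi_s$ are
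$x_i=(R-ihs)\nu$, and
\[
    \varphi_s(x_N)=\left(Nh+\tfrac12\right)s^2=\frac{R^2}{4Nh+2}.
\]
On $f=\frac12\|\cdot\|^2$ we have $x_N=(1-h)^NR\nu$, and so $f(x_N)=\frac12R^2(1-h)^{2N}$. Choose
the example with the larger value.
\end{proof}

\section{An Extension: Strongly Convex Functions}\label{S:strong}

The exact rate of GM on strongly convex functions was conjectured by Taylor, Hendrickx and Glineur
\cite{THG}, and proved for all $0<h<2$ by Kim \cite{Kim}, through a PEP certificate checked by
symbolic computation. For $h\leq1$, it follows from Lemma~\ref{L:step} and one more observation:
moving straight toward the minimizer does not increase the slope either.

\begin{lemma}\label{L:ray}
Let $0<\eta\leq1$ and $y=\eta x$. Then $\sigma(y)\leq\sigma(x)$.
\end{lemma}
\begin{proof}
By \eqref{E:ball},
$\langle f'(y),y\rangle=\|y\|^2-\langle y-f'(y),y\rangle\geq\sigma(y)\|y\|$. Convexity then gives
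\[
    f(x)-f(y)\geq(\eta^{-1}-1)\langle f'(y),y\rangle\geq\sigma(y)\,(\|x\|-\|y\|).
\]
This is the conclusion of \eqref{E:descent}. Since $\|y\|\leq\|x\|$, the proof ends as in
Lemma~\ref{L:step}.
\end{proof}

\begin{theorem}\label{T:strong}
Suppose in addition that $f-\frac{\kappa L}{2}\|\cdot\|^2$ is convex for some $0<\kappa<1$. If
$0<h\leq1$, then the iterates of Algorithm GM satisfy
\[
    f(x_N)-f(x_\ast)\leq\frac{LR^2}{2}\cdot\frac{\kappa}{(1-\kappa h)^{-2N}-1+\kappa},
\]
and this bound is attained.
\end{theorem}
\begin{proof}
Write $f=\frac\kappa2\|\cdot\|^2+(1-\kappa)F$. The function $F$ satisfies \eqref{E:twosided} with
$L=1$, and $F(0)=0$, $F'(0)=0$. Both lemmas therefore apply to $F$, and in this proof $\sigma$
denotes its slope. With $\eta=1-\kappa h\in(0,1)$, a step of GM reads
\[
    x_{i+1}=\eta\left(x_i-\tilde hF'(x_i)\right),\qquad
    \tilde h=\frac{(1-\kappa)h}{1-\kappa h}\in(0,1].
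\]
By Lemmas~\ref{L:step} and~\ref{L:ray},
\[
    \sigma(x_{i+1})\leq\sigma(x_i),\qquad
    \|x_{i+1}\|\leq\eta\|x_i\|-(1-\kappa)h\,\sigma(x_i).
\]
Put $s=\sigma(x_N)$ and $a=(1-\kappa)s/\kappa$. Then $\|x_{i+1}\|+a\leq\eta(\|x_i\|+a)$ for $i<N$,
and hence $\|x_N\|+a\leq\eta^N(R+a)$. Let $p=\eta^{-2N}-(1-\kappa)>0$. Using \eqref{E:value} for
$F$, and the Cauchy--Schwarz inequality in the last step, we get
\[
    \frac{2}{\kappa}f(x_N)=(\|x_N\|+a)^2-\frac{a^2}{1-\kappa}
    \leq\frac{(R+a)^2}{p+(1-\kappa)}-\frac{a^2}{1-\kappa}\leq\frac{R^2}{p},
\]
which is the stated bound.

For attainment, take $s=\kappa R/p$, $a=(1-\kappa)R/p$, $F=\varphi_s$ and $x_0=R\nu$. The numbers
$r_i=\eta^i(R+a)-a$ decrease from $r_0=R$ to $r_N=(\eta^{-N}-1+\kappa)R/p\geq s$. By induction,
$x_i=r_i\nu$ and $\sigma(x_i)=s$ for $i\leq N$. Since $R/p=a/(1-\kappa)$, both inequalities in the
last display are equalities.
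\end{proof}

\end{document}
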